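# The Critical Pull in Regularized Error Correction for Sparse Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$K$ sparsification with error correction (EC) lets a federated learning (FL) client send $K$ of the $d$ entries of its update and keep the rest in an accumulator. The FLARE algorithm of Greidi and Cohen adds to the local loss a regularizer, or pull, built from this accumulator. It was tested with sparsity ratio $\delta=K/d=10^{-5}$ for a few thousand rounds, whereas the standard guarantees need on the order of $1/\delta$ rounds. We ask how strong the pull must be for convergence to stop depending on $\delta$.

For $L$-smooth losses, the pull coefficient $\tau$ has a sharp threshold at $L/2$. Above it, the recursion analyzed by Greidi and Cohen converges with a step size independent of $\delta$. The largest entries of the gradient then decay at the rate of uncompressed SGD, in every dimension and even for $K=1$. This holds for nonconvex losses, with local steps, and for any number of clients sampling a common distribution. For $0\le\tau<L/2$, which includes classical EC, every constant step size causes exponential divergence on some convex loss of large enough dimension. Tuning the step size to the horizon $T$ cannot give a dimension-free rate better than $1/\log(KT)$.

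## I. Introduction

In FL, clients train a shared model by sending updates to a parameter server (PS) [2]. For large models, the size of these messages is a main cost of training. Top-$K$ sparsification reduces it by sending only the $K$ entries of largest magnitude. EC stores the unsent entries and adds them to later updates [3], [4]. When $\delta$ is small, an entry may wait a long time and then be released as a large, outdated step. This is known as the staleness effect [5].

Staleness also governs the theory. After the analyses in [6], [7], Stich and Karimireddy [8] showed that EC matches SGD up to an additive term of order $1/(\delta T)$, using steps of size $O(\delta/L)$. Momentum variants have a term of the same kind [9], and it is unavoidable for the worst contractive compressor [10]. The exact worst-case analysis in [11], extended to several clients in [12], likewise gives an optimal step of order $\delta/L$. Hard-threshold sparsifiers avoid the ratio $\delta$, but they do not bound the message size [13].

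Greidi and Cohen [1] proposed FLARE to counter staleness by regularizing the local loss. With one local step, the recursion they analyze multiplies the accumulator by $1-\gamma\tau$ in each round, where $\gamma$ is the step size. Decaying accumulators appeared earlier in [14], and they are now used in language model training by DeMo [15] and SparseLoCo [16]. Recent work gives dimension-free bounds on related buffers [17] and studies statistical inference under decay [18]. The convergence bounds in [1] and [15] still grow without limit as $\delta\to0$.

These bounds do not cover the experiments in [1], where $\delta T$ is far below one and most entries are never sent. This raises the question studied here: *can the pull make convergence independent of the sparsity ratio, and if so, how strong must it be?*

### A. Main Results

First, we prove that every pull $\tau>L/2$ suffices (Theorem 1). Let $\|\cdot\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of a vector. With $\tau=L$ and the usual SGD step size, one run satisfies, for all $k$ simultaneously,

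$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|_{(k)}^2
=O\!\left(\sigma\sqrt{\frac{L\Delta}{ET}}+\Big(1+\frac kK\Big)\frac{L\Delta}{T}\right). \tag{1}
$$

Here $\Delta$ is the initial loss gap, $\sigma^2$ is the gradient variance, and $E$ is the number of local steps. For $k=d$ and $E=1$, this is the rate of [8]. For smaller $k$, the factor $1/\delta$ improves to $k/K$ and the dimension disappears.

Second, we prove that the constant $1/2$ is exact (Theorem 2). For $0\le\tau<L/2$, driving the averaged squared maximum norm of the gradient below $\epsilon^2$ in every dimension requires $KT\ge\exp(\Omega(L\Delta/\epsilon^2))$, even without noise. Above the threshold, $O(L\Delta/\epsilon^2)$ rounds suffice in that setting.

Third, we show that the factor $k/K$ is optimal for one client in high dimension, and that the noise term of Theorem 1 is attained (Theorem 3). In particular, discarding the accumulator fails, as does keeping it undamped.

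To our knowledge, neither the threshold nor a bound like (1) was known for EC with or without decay. The results concern a constant quadratic pull and identically distributed clients. They do not cover the masked, decaying $\ell_1$ pull used in the experiments of [1].

## II. System Model and Problem Statement

A PS and $N$ clients minimize a loss $F:\mathbb R^d\to\mathbb R$, starting from $w_0$. Every client can compute stochastic gradients of $F$. In each round it receives the global model $w_t$ and returns a vector with at most $K$ nonzero entries.

When $\delta T\ll1$, a single client cannot make the full gradient small, since most coordinates never move (see Theorem 3). We therefore measure stationarity by

$$
\|x\|_{(k)}=\max_{|S|=k}\Big(\sum_{j\in S}x_j^2\Big)^{1/2},\qquad 1\le k\le d .
$$

This is the maximum norm for $k=1$ and the Euclidean norm for $k=d$. The quantity $\|\nabla F(w)\|_{(k)}^2/(2L)$ is the decrease that smoothness guarantees for the best update of $k$ coordinates. Our aim is to find the pulls for which this measure has a useful bound that does not involve $d$.

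**Notations:** Superscripts index clients, and $\|\cdot\|$ is the Euclidean norm. The operator $\mathrm{Top}_K$ breaks ties toward lower indices. We write $F^*=\inf F$, $\Delta=F(w_0)-F^*$, and

$$
\lambda=\gamma\tau,\qquad \beta=1-\lambda,\qquad \kappa=1-\frac{L}{2\tau},\qquad \eta_n=\gamma\sum_{i=0}^{n-1}\beta^i .
$$

## III. The FLARE Algorithm with a Quadratic Pull

### A. Algorithm Description

Each client $i$ holds an accumulator, initially $A_0^i=0$. In round $t$ it uses the regularized loss of [1, Sec. IV],

$$
\tilde F(x)=F(x)+\frac\tau2\|x-(w_t+A^i_t)\|^2 .
$$

The round has three stages, in which $g$ denotes a fresh stochastic gradient.

- **Stage 1:** Starting at $x_0=w_t$, the client takes $E$ steps $x_{s+1}=x_s-\gamma\big(g(x_s)+\tau(x_s-w_t-A_t^i)\big)$.
- **Stage 2:** It forms $B_t^i=A_t^i+w_t-x_E$, sends $u_t^i=\mathrm{Top}_K(B_t^i)$, and keeps $A_{t+1}^i=B_t^i-u_t^i$.
- **Stage 3:** The PS sets $w_{t+1}=w_t-\frac1N\sum_iu_t^i$.

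For $N=E=1$, this is the recursion in the appendix of [1]:

$$
B_t=\beta A_t+\gamma g(w_t),\quad u_t=\mathrm{Top}_K(B_t),\quad A_{t+1}=B_t-u_t,\quad w_{t+1}=w_t-u_t. \tag{2}
$$

Classical EC is the case $\tau=0$, and Top-$K$ without memory is the case $\gamma\tau=1$.

The sign of the accumulator matters. Algorithm 1 of [1] stores model deltas, which have the opposite sign, but uses the same center $w_t+A_t$. With a quadratic pull and one local step, that convention gives (2) with $-\tau$ in place of $\tau$. To cover it, Theorem 2(a) allows negative $\tau$.

### B. Further Insights

**Why the threshold is $L/2$:** Suppose a partial derivative stays equal to $h$ while its coordinate waits $n$ rounds. The released step is $\eta_nh$. Under EC, $\eta_n=\gamma n$ is unbounded. With a positive pull, $\eta_n\le1/\tau$ however long the wait. Gradient descent is stable for steps below $2/L$, which suggests the condition $\tau>L/2$. The difficulty is that coordinates interact and are released at different times that depend on the data.

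**The accumulator as the slope of an upper model:** For $\tau\ge L$ and exact gradients, the quadratic $F(w_t)+\langle\nabla F(w_t),x-w_t\rangle+\frac\tau2\|x-w_t\|^2$ lies above $F$. In (2), $\tau B_t$ is the gradient at $w_t$ of an exponential average of these quadratics. Sending a coordinate minimizes that average along the coordinate. Thus (2) is a greedy form of stochastic majorization-minimization [19], [20], and our potential builds on that idea.

**Reaching the threshold:** For $L/2<\tau<L$, these quadratics need not lie above $F$. We use a model with larger curvature, whose slope differs from the scaled accumulator by a decaying trace of past transmissions. A second, coordinatewise potential pays for this difference (Lemma 2).

## IV. Convergence Analysis

We make two assumptions. Bounded gradients are not required.

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz, and $F^*>-\infty$.

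**Assumption 2.** Conditionally on the past, each stochastic gradient satisfies $\mathbb E\,g(x)=\nabla F(x)$ and $\mathbb E\|g(x)-\nabla F(x)\|^2\le\sigma^2$.

We first recall the known bounds for $N=E=1$. With a step size tuned to $\delta$, EC satisfies [8]

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2=O\!\left(\sigma\sqrt{\frac{L\Delta}{T}}+\frac{L\Delta}{\delta T}\right). \tag{3}
$$

For FLARE, [1, Thm. 2] states a bound on the regularized gradient $\nabla F(w_t)-\tau A_t$. It assumes bounded gradient moments and contains a term that grows at least as $1/\delta$. Our first theorem removes that term and also controls the true gradient. All proofs are in the Appendix.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\tau>L/2$, $0<\gamma\tau\le1$ and $\gamma\tau(E-1)\le\kappa/40$. Set*

$$
\mathcal R=\frac{\Delta}{\gamma ET}+\gamma\tau\sigma^2 .
$$

*Then, for all $N$, $d$, $K$, $T$ and $k$,*

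$$
\frac1{NT}\sum_{i=1}^N\sum_{t<T}\mathbb E\|\nabla F(w_t)-\tau A_t^i\|^2\le\frac{450}{\kappa^2}\,\mathcal R, \tag{4}
$$

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2_{(k)}\le\frac{12}{\kappa^2}\Big(38+\frac{\gamma\tau Ek}{K}\Big)\mathcal R. \tag{5}
$$

To obtain (1), choose $\tau=L$ and

$$
\gamma=\min\Big\{\frac1{80LE},\sqrt{\frac{\Delta}{L\sigma^2ET}}\Big\}.
$$

Then $\mathcal R\le2\Delta/(\gamma ET)$, and substitution in (5) gives the claim. Neither parameter depends on $K$, $k$ or $d$. For fixed $L,\Delta,\sigma>0$ and $E$, the SGD term in (1) dominates for all $k$ up to order $K\sqrt T$.

The same run adapts to compressible gradients. Suppose that $\|\nabla F(w_t)\|_1^2\le m\|\nabla F(w_t)\|^2$ along the trajectory, for an integer $m$. Apply $\|x\|^2\le\|x\|_{(k)}^2+\|x\|_1^2/k$ with $k=\min\{2m,d\}$. This gives the Euclidean bound (3) with $m/K$ in place of $1/\delta$, without knowledge of $m$.

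Next, we show that weaker pulls fail, even for convex losses and exact gradients.

**Theorem 2.** *Consider (2) with $\sigma=0$, $\tau<L/2$, $\gamma>0$ and $\gamma\tau\le1$. Each conclusion below holds for some convex loss satisfying Assumption 1 and some $w_0$ with $\Delta>0$. The constant $c\in(0,1]$ depends only on $\tau/L$.*

*(a) There is an $n$ with $L\eta_n\ge2$. For any such $n$ and any $d\ge nK$, we have $\|\nabla F(w_t)\|_\infty=1$ for all $t$.*

*(b) If $\tau\ge0$, $\gamma L\le2$ and $\delta\le c\gamma L$, then for all $t$,*

$$
\|\nabla F(w_t)\|_\infty^2\ge\frac{c(\gamma L)^3}{K}\,e^{c\gamma Lt}\,L\Delta .
$$

*(c) If $\tau\ge0$, $T\ge2$ and $d\ge KT$, then, whatever the step size,*

$$
\frac1T\sum_{t<T}\|\nabla F(w_t)\|_\infty^2\ge\frac{c\,L\Delta}{32\ln(KT)} .
$$

For $\gamma L>2$, exponential divergence already occurs on a one-dimensional quadratic. Theorems 1 and 2 show that the best dimension-free rate without noise changes from no better than $1/\ln(KT)$ to $O(1/T)$ as $\tau$ crosses $L/2$.

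Our last theorem concerns the two remaining features of (5).

**Theorem 3.** *(a) Let $d\ge KT+k$. There are a convex loss satisfying Assumption 1 and a point $w_0$, with $\Delta>0$, such that every $w$ differing from $w_0$ in at most $KT$ coordinates satisfies*

$$
\|\nabla F(w)\|^2_{(k)}\ge\frac{2kL\Delta}{KT+k}.
$$

*(b) Let $E=1$, $\sigma>0$, $0<\gamma\tau\le1$ and $d\ge k\ge5K/(\gamma\tau)$. There is a convex instance with bounded stochastic gradients, satisfying both assumptions, on which $F(w_t)\to\infty$ and*

$$
\|\nabla F(w_t)\|^2_{(k)}\ge\frac{\gamma\tau\sigma^2}{20}\qquad\text{for all }t\text{ and }N.
$$

By part (a), the term $kL\Delta/(KT)$ in (1) is optimal for $K\le k\le KT$ among all methods that change $K$ coordinates per round in high dimension.

Part (b) shows that the noise term is attained and that more clients do not reduce it. It also shows that the convex bound of [1, Thm. 1], which is stated for the regularized loss, has no counterpart for $F$ itself. This is why Theorem 1 is a statement about stationarity.

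**Remark.** The threshold cannot be derived from the usual contraction assumption $\|C(x)-x\|^2\le(1-\delta)\|x\|^2$. The map $C(x)=(1+\varepsilon)x$ with $\varepsilon=\sqrt{1-\delta}$ satisfies that assumption. With this map and $F(w)=Lw^2/2$, recursion (2) is linear in $(w,A)$. Its characteristic polynomial at $-1$ equals $2(1-\beta\varepsilon)-(1+\varepsilon)\gamma L$. For every $\tau<L$, this is negative once $\delta$ is small, so there is an eigenvalue below $-1$. The range $L/2<\tau<L$ in Theorem 1 therefore needs more than contraction. Our proof uses the fact that a sparsifier empties the coordinates it sends.

## V. Conclusion

A quadratic pull removes the dependence of Top-$K$ error correction on the sparsity ratio when its coefficient exceeds $L/2$, and fails to do so when it is below $L/2$. In terms of the accumulator, the decay per step should exceed $\gamma L/2$ but remain of order $\gamma L$. The borderline $\tau=L/2$, the optimal dependence on $\kappa$, heterogeneous clients and the masked $\ell_1$ pull are not settled here.

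## Appendix: Proofs

### A. Proof of Theorem 1

Replacing $F$, $g$, $\gamma$, $\tau$ by $F/\tau$, $g/\tau$, $\gamma\tau$, $1$ leaves the iterates and the claims unchanged. We therefore assume $\tau=1$, so that $\gamma=\lambda$ and $L=2-2\kappa$.

We treat the clients as blocks of one vector. Equip $(\mathbb R^d)^N$ with the inner product $\frac1N\sum_i\langle x^i,y^i\rangle$, and extend $F$ by $F(x)=F(\frac1N\sum_ix^i)$. The gradient of the extension has every block equal to the original gradient at the average, and it is $L$-Lipschitz. Represent $w_t$ by the vector with blocks $w_0-\sum_{s<t}u^i_s$, whose average is the global model. Until the last step, norms refer to this space, and sums over its coordinates $j$ carry the weight $1/N$.

We use the standard fact that a closed convex function is $m$-strongly convex if and only if its conjugate has a $1/m$-Lipschitz gradient. Put $\mu=2-\kappa$ and $M=\mu+L=4-3\kappa$, and define

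$$
\Phi(w,z)=\sup_y\Big\{F(w+y)-\langle z,y\rangle-\frac\mu2\|y\|^2\Big\}.
$$

This is the least value at $w$ of a quadratic upper model with slope $z$ and curvature $\mu$.

**Lemma 1.** *The function $\Phi(w,\cdot)$ is $1/M$-strongly convex and has a $1/\kappa$-Lipschitz gradient. Its minimum is $F(w)$, attained at $z=\nabla F(w)$. Moreover,*

$$
\Phi(w-u,z-\mu u)=\Phi(w,z)-\langle z,u\rangle+\frac\mu2\|u\|^2. \tag{6}
$$

*Proof.* The function $y\mapsto\frac\mu2\|y\|^2-F(w+y)$ is $\kappa$-strongly convex with an $M$-Lipschitz gradient, and $\Phi(w,z)$ is its conjugate at $-z$. Taking $y=0$ gives $\Phi\ge F(w)$, and $y=0$ is the maximizer when $z=\nabla F(w)$. To get (6), substitute $y=y'+u$ in the supremum defining its left side. $\square$

For real $q$ and $a$, define

$$
\omega(q,a)=\max_{0\le\alpha\le1}\Big\{-\alpha qa+\frac\kappa8\big(2-(1-\alpha)^2\big)q^2\Big\}.
$$

**Lemma 2.** *The function $\omega$ has the following properties.*

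1. *$\omega(q,a)\ge\frac\kappa8q^2$, $\;\omega(q,a)\ge-qa+\frac\kappa4q^2$, and $\omega(q,0)=\frac\kappa4q^2$.*
2. *$\omega(q,\cdot)$ has a $4/\kappa$-Lipschitz derivative.*
3. *For every real $r$,*

$$
\omega\big(\beta q,\,a+\lambda(q+r)\big)\le\omega(q,a)-\frac{\lambda\kappa}8q^2+\frac{\lambda\beta}4r^2 .
$$

*Proof.* For property 1, take $\alpha=0$ and $\alpha=1$. The latter is optimal when $a=0$.

For property 2, substitute $p=-\alpha q$. Then $\omega(q,a)=\frac\kappa4q^2+\max_p\{pa-\frac\kappa8(q+p)^2\}$, where $p$ ranges over the interval between $0$ and $-q$. The maximum is the conjugate of a $\kappa/4$-strongly convex function.

For property 3, use $-q(q+r)\le r^2/4$ and $\beta^2\le\beta$ inside the maximum. This bounds the left side by $\beta\omega(q,a)+\lambda\beta r^2/4$. Finally, $\beta\omega\le\omega-\frac{\lambda\kappa}8q^2$ by property 1. $\square$

Let $\theta=1-\kappa(1-\kappa)/2$. Our potential depends on the model, the accumulator and an auxiliary vector $q$:

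$$
V(w,A,q)=\theta\big(\Phi(w,A+q)-F^*\big)+\sum_j\omega(q_j,A_j)\ \ge0 .
$$

**Lemma 3.** *Fix $w,A,q,b$. Let $B=\beta A+\lambda(\nabla F(w)+b+\xi)$, where $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$. Let $u$ agree with $B$ on some set of coordinates, which may depend on $B$, and vanish elsewhere. Put*

$$
V^+=V\big(w-u,\;B-u,\;\beta q-(1-\kappa)u\big).
$$

*Then*

$$
\mathbb EV^+\le V(w,A,q)-\frac{\kappa\lambda}{40}\|\nabla F(w)-A\|^2-\frac\kappa4\mathbb E\|u\|^2+\frac\lambda\kappa\|b\|^2+\frac{5\lambda^2\sigma^2}{2\kappa}.
$$

*Proof.* We pass through the intermediate state $(w,B,\beta q)$.

*Accumulation.* Put $z=A+q$ and $r=\nabla F(w)-z$. Then

$$
B+\beta q=\beta z+\lambda(\nabla F(w)+b)+\lambda\xi,\qquad B=A+\lambda(q+r+b)+\lambda\xi .
$$

The smoothness and strong convexity in Lemma 1 give

$$
\mathbb E\Phi(w,B+\beta q)\le\beta\Phi(w,z)+\lambda\Phi(w,\nabla F(w)+b)-\frac{\lambda\beta}{2M}\|r+b\|^2+\frac{\lambda^2\sigma^2}{2\kappa}.
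$$

Applied at the minimizer $\nabla F(w)$, they also give

$$
\Phi(w,\nabla F(w)+b)\le F(w)+\frac{\|b\|^2}{2\kappa}\le\Phi(w,z)-\frac{\|r\|^2}{2M}+\frac{\|b\|^2}{2\kappa}.
$$

Hence

$$
\mathbb E\Phi(w,B+\beta q)\le\Phi(w,z)-\frac\lambda{2M}\big(\|r\|^2+\beta\|r+b\|^2\big)+\frac{\lambda\|b\|^2+\lambda^2\sigma^2}{2\kappa}. \tag{7}
$$

By properties 2 and 3 of Lemma 2,

$$
\mathbb E\sum_j\omega(\beta q_j,B_j)\le\sum_j\omega(q_j,A_j)-\frac{\lambda\kappa}8\|q\|^2+\frac{\lambda\beta}4\|r+b\|^2+\frac{2\lambda^2\sigma^2}\kappa. \tag{8}
$$

Add $\theta$ times (7) to (8). Since

$$
\frac\theta{2M}\ge\frac{1-\kappa/2}{2(4-3\kappa)}\ge\frac18\Big(1+\frac\kappa4\Big),
$$

the terms containing $r$ total at most

$$
-\frac\lambda8\Big(1+\frac\kappa4\Big)\|r\|^2+\frac\lambda8\Big(1-\frac\kappa4\Big)\|r+b\|^2\le-\frac{\lambda\kappa}{32}\|r\|^2+\frac\lambda{2\kappa}\|b\|^2 .
$$

Here we used $(1-\frac\kappa4)\|r+b\|^2\le\|r\|^2+\frac4\kappa\|b\|^2$. Next, $\frac1{32}\|r\|^2+\frac18\|q\|^2\ge\frac1{40}\|r+q\|^2$, and $r+q=\nabla F(w)-A$. As $\theta\le1$, we conclude that

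$$
\mathbb EV(w,B,\beta q)\le V(w,A,q)-\frac{\kappa\lambda}{40}\|\nabla F(w)-A\|^2+\frac\lambda\kappa\|b\|^2+\frac{5\lambda^2\sigma^2}{2\kappa}. \tag{9}
$$

*Transmission.* Write $q'=\beta q$. The second argument of $\Phi$ changes from $B+q'$ to $B+q'-\mu u$. By (6) and $\langle B,u\rangle=\|u\|^2$, the value of $\Phi$ changes by

$$
-\langle q',u\rangle-\frac\kappa2\|u\|^2 .
$$

On an unsent coordinate, $\omega$ does not change. On a sent coordinate we have $B_j=u_j$, and property 1 bounds the change of $\omega$ by

$$
\frac\kappa4\big(q_j'-(1-\kappa)u_j\big)^2+q_j'u_j-\frac\kappa4(q_j')^2=\theta q'_ju_j+\frac\kappa4(1-\kappa)^2u_j^2 .
$$

The terms in $\langle q',u\rangle$ cancel in $V$, so

$$
V^+-V(w,B,\beta q)\le-\frac\kappa4\big(2\theta-(1-\kappa)^2\big)\|u\|^2=-\frac{\kappa(1+\kappa)}4\|u\|^2 .
$$

Together with (9), this proves the lemma. $\square$

*One round.* Fix $t$, and put $A_{t,s}=A_t+D_s$, where block $i$ of $D_s$ is the global model minus the $s$-th local iterate of client $i$. Stage 1 gives

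$$
A_{t,s+1}=\beta A_{t,s}+\lambda\big(\nabla F(w_t)+b_s+\xi_s\big),\qquad A_{t,E}=B_t .
$$

Here $\xi_s$ is the gradient noise, and $b_s$ is the difference between the gradients at the local iterates and at $w_t$. Thus $\|b_s\|\le2\|D_s\|$. A round consists of $E$ steps of the form in Lemma 3, with $u=0$ in all but the last.

Start from $q=0$, update $q$ as in Lemma 3, and let $V_t$ be the potential at the start of round $t$. Set

$$
v_s=\nabla F(w_t)-A_{t,s},\qquad \mathcal S=\sum_{s<E}\mathbb E\|v_s\|^2,\qquad \mathcal D=\sum_{s<E}\mathbb E\|D_s\|^2 .
$$

These sums are finite by Assumptions 1 and 2. Applying Lemma 3 conditionally at each step gives

$$
\mathbb EV_{t+1}\le\mathbb EV_t-\frac{\kappa\lambda}{40}\mathcal S+\frac{4\lambda}\kappa\mathcal D-\frac\kappa4\mathbb E\|u_t\|^2+\frac{5\lambda^2E\sigma^2}{2\kappa}. \tag{10}
$$

Let $\chi=\lambda(E-1)\le\kappa/40$. We have $D_s=\lambda\sum_{l<s}(v_l+b_l+\xi_l)$, and the $\xi_l$ are martingale differences. Therefore $\mathcal D\le3\chi^2(\mathcal S+4\mathcal D+\sigma^2)$, which implies

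$$
\mathcal D\le4\chi^2(\mathcal S+\sigma^2)\le\frac{\kappa^2}{400}\mathcal S+\frac{\kappa\lambda E}{10}\sigma^2 .
$$

Also, $v_0=v_s+D_s$ gives $E\,\mathbb E\|v_0\|^2\le2\mathcal S+2\mathcal D$. Hence

$$
\frac{\kappa\lambda E}{150}\mathbb E\|v_0\|^2+\frac{4\lambda}\kappa\mathcal D
\le\frac{\kappa\lambda}{75}\mathcal S+\frac{4.1\lambda}\kappa\mathcal D
\le\frac{\kappa\lambda}{40}\mathcal S+\frac{\lambda^2E\sigma^2}2 .
$$

Substituting in (10),

$$
\mathbb EV_{t+1}\le\mathbb EV_t-\kappa\,\mathbb E\Big[\frac{\lambda E}{150}\|\nabla F(w_t)-A_t\|^2+\frac14\|u_t\|^2\Big]+\frac{3\lambda^2E\sigma^2}\kappa .
$$

*Summation.* Lemma 1 and $\|\nabla F(w_0)\|^2\le2L\Delta$ give $V_0\le\Delta+L\Delta/\kappa\le2\Delta/\kappa$. Since $V_T\ge0$,

$$
\sum_{t<T}\mathbb E\Big[\frac{\lambda E}{150}\|\nabla F(w_t)-A_t\|^2+\frac14\|u_t\|^2\Big]\le\frac{2\Delta+3\lambda^2ET\sigma^2}{\kappa^2}\le\frac{3\lambda ET}{\kappa^2}\mathcal R. \tag{11}
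$$

This proves (4).

We now return to $\mathbb R^d$ and use the Top-$K$ rule for the first time. Every retained entry is at most as large as every sent entry. Thus $\|A^i_t\|_{(k)}\le\sqrt{k/K}\,\|u^i_{t-1}\|$, where $u^i_{-1}=0$. By the triangle and Cauchy–Schwarz inequalities,

$$
\|\nabla F(w_t)\|_{(k)}^2\le\Big(\frac{150}{\lambda E}+\frac{4k}K\Big)\Big[\frac{\lambda E}{150}\|\nabla F(w_t)-A_t^i\|^2+\frac14\|u_{t-1}^i\|^2\Big].
$$

Averaging over $i$ and $t$ and applying (11) proves (5). $\square$

### B. Proof of Theorem 2

A *block* is a set of $K$ consecutive coordinates. The loss does not depend on coordinates outside the blocks used.

We repeatedly use the following observation, valid for $\beta>0$. Suppose that, in each round, all partial derivatives in a family of blocks have the same nonzero magnitude. Suppose also that each keeps its sign until its coordinate is sent. Then $|B_{t,j}|$ is strictly increasing in the waiting time of $j$. Within the family, $\mathrm{Top}_K$ therefore serves the blocks in cyclic order.

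*Part (a).* As $n\to\infty$, $\eta_n$ tends to $1/\tau>2/L$ if $\tau>0$, and to infinity otherwise. So a suitable $n$ exists. If $\beta=0$, then $\eta_n=\eta_1$ and we use $n=1$.

On $n$ blocks, take $F(w)=\sum_j\phi(w_j)$, where $\phi'(x)$ is $Lx$ clipped to $[-1,1]$. Start block $b$ at $\eta_n/2+\eta_b$. Its first transmission has size $\eta_b$ and takes it to $\eta_n/2$. Its later transmissions have size $\eta_n$ and move it between $\pm\eta_n/2$. Since $\eta_n/2\ge1/L$, we have $|\phi'|=1$ at every visited point. By induction, the cyclic order persists forever.

*Part (b).* Here $0<\beta\le1$. We take $F=F_1+F_2$ on disjoint coordinates. The first summand occupies the channel for $\ell$ rounds. The second, on $n$ blocks, then produces a growing oscillation.

*Parameters.* For an even integer $\ell$, an integer $n$ and a number $\nu>1$, put

$$
\rho=\nu^n,\qquad h_t=\nu^{\max\{t,0\}},\qquad P_0=\gamma\sum_{i<n}\beta^i\nu^{-1-i}.
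$$

Define

$$
U_t=\gamma\sum_{i<\ell+t}\beta^ih_{t-1-i}\quad(1\le t\le n),\qquad U_t=P_0\nu^t\quad(t>n).
$$

We choose $\ell,n,\nu$ and a number $P_1$ so that $P_0\nu^t\le U_t\le P_1\nu^t$ for all $t\ge1$, and

$$
L\eta_{\ell/2}\ge1,\qquad LP_0\ge1+\rho,\qquad L\Big(\frac{2\rho P_0}{1+\rho}-P_1\Big)\ge\ln\rho. \tag{12}
$$

If $\tau=0$, take $\ell=2\lceil6/(\gamma L)\rceil$, $n=2\ell$, $\nu=1+1/\ell$ and $P_1=\gamma\ell$. Then $U_t=P_1\nu^t$ for $t\le n$, and $P_0=P_1(1-1/\rho)$. We have $LP_1\ge12$ and $4\le\rho\le e^2$. Hence $L\eta_{\ell/2}\ge6$, $LP_0\ge9$, and the last left side in (12) equals $LP_1(\rho-3)/(\rho+1)\ge12/5$. This proves (12).

If $\tau>0$, take $\rho=L/(2\tau)>1$, $\nu=\rho^{1/n}$, $\ell=2n$ and $P_1=1/\tau$. The bounds on $U_t$ follow from $\nu^s\le h_s\le\nu^t$ for $s<t$. The inequalities $\nu^{-1-i}\ge1-(i+1)(\ln\rho)/n$ and $\beta^n\le1/(n\lambda)$ give

$$
\frac{P_0}{P_1}\ge1-\frac{1+\ln\rho}{n\lambda}.
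$$

Since $LP_1=2\rho$, the last two conditions in (12) hold strictly when $P_0$ is replaced by $P_1$. They therefore hold for $n=\lceil C_0/\lambda\rceil$, with $C_0$ depending only on $\rho$. The first condition follows from $\eta_n\ge P_0$.

In both cases $\ell\le2n$, $n\le C/(\gamma L)$ and $P_1\le C/L$. Here and below, $C$ depends only on $\tau/L$.

*The first summand.* On $\ell/2$ blocks, let $F_1=\sum_j\phi(w_j)$, where $\phi(0)=0$ and $\phi'(x)$ is $Lx$ clipped to $[0,2\ell]$. Start block $b$ at $2\ell(\eta_b+\eta_{\ell/2})$.

As verified below, the partial derivatives of $F_2$ initially equal one. During the first $\ell$ rounds, their accumulated values are thus at most $\gamma\ell$. They lose to any block of $F_1$ whose derivative is $2\ell$.

Each block of $F_1$ is therefore sent twice, in cyclic order. It lands first at $2\ell\eta_{\ell/2}\ge2\ell/L$ and then at zero. After $\ell$ rounds, the gradient and accumulator of this summand vanish permanently. Its initial value is at most $2K\gamma\ell^4$.

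*The second summand.* We prescribe a trajectory $y_t$, to be followed at time $\ell+t$, and then construct $F_2$. Put $a_t=\rho P_0\nu^t/(1+\rho)$. In $y_0$, block $b$ has the value $U_b-a_b$. At step $t\ge1$, the next block in cyclic order changes sign, and its magnitude changes from $U_t-a_t$ to $a_t$. This is consistent because $U_t-a_t=a_{t-n}$ for $t>n$.

By (12), $U_t-a_t\ge P_0\nu^t/(1+\rho)\ge h_t/L$. Every entry of $y_t$ is waiting for a later step, so its magnitude is at least $h_t/L$. Consequently,

$$
\pi_t:=\|y_t\|_1-nKh_t/L\ge0 .
$$

Using $n(1-1/\nu)\le\ln\rho$ and (12), we also have

$$
\pi_t-\pi_{t-1}\ge K\nu^t\Big(\frac{2\rho P_0}{1+\rho}-P_1-\frac{\ln\rho}L\Big)\ge0 .
$$

Let $\Psi(0)=0$. Let $\Psi'$ equal $\pi_0$ on $[0,1]$ and interpolate the points $(h_t,\pi_t)$ linearly. Then $\Psi$ is convex and nondecreasing. Define

$$
F_2(y)=\max_g\Big\{\langle g,y\rangle-\frac{\|g\|^2}{2L}-\Psi(\|g\|_\infty)\Big\}.
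$$

This function is convex, has an $L$-Lipschitz gradient, and has minimum $F_2(0)=0$.

Take $g=h_t\,\mathrm{sign}(y_t)$. The nonzero entries of $y_t-g/L$ have the signs of $g$, and its $\ell_1$ norm is $\Psi'(h_t)$. It is therefore a subgradient of $\Psi(\|\cdot\|_\infty)$ at $g$. This is the optimality condition for the maximum, so

$$
\nabla F_2(y_t)=h_t\,\mathrm{sign}(y_t).
$$

By induction and the opening observation, step $t$ sends the next block with magnitude $U_t$. The algorithm thus follows the prescribed trajectory.

Convexity gives $F_2(y_0)\le\|y_0\|_1\le nKP_1\rho$. Adding the initial value of $F_1$, we obtain $L\Delta\le CK(\gamma L)^{-3}$. On the other hand,

$$
\|\nabla F(w_t)\|_\infty\ge h_{t-\ell}\ge\rho^{t/n-2}.
$$

The construction uses at most $CK/(\gamma L)$ coordinates. This proves (b) for a small enough $c$.

*Part (c).* Put $\Lambda=(8/c)\ln(KT)$. If $F$ depends on a single coordinate $x$, then (2) is gradient descent. We distinguish three cases.

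- If $\gamma LT\le\Lambda$, take $F=ax^2/2$ with $a=L/(2\Lambda)$. Then $\gamma a\le1/(2T)$, so $|x_t|\ge|x_0|/2$ for $t<T$. Every squared gradient is at least $L\Delta/(4\Lambda)$.
- If $\gamma L\ge2$, take $F=Lx^2/2$. Every squared gradient is at least $2L\Delta$.
- Otherwise $\Lambda/T<\gamma L<2$, so $\delta\le1/T\le c\gamma L$ and (b) applies. The single term $t=T-1\ge T/2$ contributes at least $c(KT)^4L\Delta/(KT^4)\ge cL\Delta$ to the average.

Each case gives the claimed bound. $\square$

### C. Proof of Theorem 3

*Part (a).* Let $m=KT+k$, $F(w)=\frac L2\sum_{j\le m}w_j^2$ and $w_0=\mathbf 1$. Then $\Delta=Lm/2$. At least $k$ of the first $m$ coordinates of $w$ equal one, so $\|\nabla F(w)\|_{(k)}^2\ge kL^2=2kL\Delta/m$.

*Part (b).* Use $n=\lceil4/\lambda\rceil\le5/\lambda$ blocks, and put $a=\sigma/\sqrt K$ and $h=a/(2n)$. Let $F=\sum_j\phi(w_j)$, where $\phi'(x)$ is $Lx$ clipped to $[-h,h]$. Start every coordinate at $-h/L$. On these blocks, take the noise

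$$
\xi=a\Big(\mathbf 1_J-\frac1n\mathbf 1\Big),
$$

where $J$ is a uniformly random block. It has mean zero and $\|\xi\|^2\le\sigma^2$.

We claim by induction that all $nK$ model entries are at most $-h/L$, and that every client's accumulator entries lie in $[-3\gamma h/\lambda,0]$. If so, the stochastic gradient equals $-3h$ outside $J$ and $a-3h$ on $J$. Outside $J$, the entries of $B$ remain in that interval, so their magnitudes are at most $3\gamma a/8$. On $J$, they are at least $5\gamma a/8$.

Each client therefore sends its block $J$, with positive values. The model entries can only decrease, which closes the induction. It follows that

$$
\|\nabla F(w_t)\|_{(k)}^2=nKh^2=\frac{\sigma^2}{4n}\ge\frac{\lambda\sigma^2}{20}.
$$

Finally, $F$ increases by at least $5K\gamma ah/8$ in every round. $\square$
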